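\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\DD}{\mathbb D^n_{\geq 0}}
\newcommand{\one}{\mathbf 1}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Orthant-Monotonic Norms and Contraction at a Prescribed Rate: Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A matrix measure is admissible if subtracting a nonnegative diagonal matrix never increases it. Such measures certify additive $D$-stability, and Ofir and Margaliot identified them as the measures induced by orthant-monotonic norms. We ask which matrices they can certify. For every effectively closed set $Z\subseteq[0,1]^k$ we construct an affine family $A(w)$, $w\in[0,1]^k$, of additively $D$-stable matrices, with integer coefficients, such that $\mu(A(w))\leq 0$ for some admissible $\mu$ exactly when $w\in Z$. For $w\in Z$ stability survives every bounded time-varying diagonal damping, and for $w\notin Z$ a periodic damping destroys it. Consequently, in a fixed large dimension, no algorithm decides whether an integer matrix is contractive at a prescribed rate in some orthant-monotonic norm, or whether $\dot x=Ax-x^3+u(t)$ entrains to all periodic inputs. We also show that, in some fixed dimension, no family of admissible measures definable in an o-minimal structure certifies all the matrices that have a negative admissible measure. Decidability of the strict inequality $\mu(A)<0$ remains open.
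\end{abstract}

\begin{center} {\bf MSC classification numbers:}
15A60; 93D09; 03D35.
\end{center}

\section{Introduction}

Write~$\DD$ for the cone of nonnegative diagonal~$n\times n$ matrices. A matrix~$A\in\R^{n\times n}$ is \emph{additively $D$-stable} if
\[
\dot x=(A-D)x
\]
is asymptotically stable for every~$D\in\DD$~\cite{cross,kushel}. The matrix~$D$ may represent unknown degradation rates. It may also represent the effect of diffusion on a spatial mode, and then additive $D$-stability excludes Turing's instability~\cite{turing}.

Wang and Li~\cite{wangli} proposed to verify this property with a single inequality. They called a matrix measure~$\mu$ \emph{admissible} if~$\mu(-D)\leq0$ for all~$D\in\DD$. If
\be\label{eq:cert}
\mu(A)\leq -c \quad\text{for some admissible }\mu,
\ee
with~$c>0$, then all the matrices~$A-D$ are contractive at rate~$c$ in one and the same norm. Ofir and Margaliot~\cite{om} proved that the admissible measures are those induced by orthant-monotonic norms, and that no other norm works for all~$D$ at once. They then showed that one such norm, the maximum subset-sum norm, certifies matrices that no absolute norm can certify~\cite{om2}.

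The certificates are thus known, and the next question is which matrices have one. Equivalently, one would like to understand
\[
\alpha(A):=\inf\{\mu(A):\mu\text{ is admissible}\},
\]
and to know when the infimum is attained. There are reasons to hope for a finite test. Additive $D$-stability is a semialgebraic condition, so it is decidable by Tarski's theorem. The same is true of~\eqref{eq:cert} when the norm is restricted to the diagonal scalings of the~$\ell_1$, $\ell_2$, $\ell_\infty$, or maximum subset-sum norm. Moreover, the gap between additive $D$-stability and the criterion of Wang and Li that is pointed out in~\cite{om} comes from a zero diagonal entry, which is a boundary effect.

We show that there is no such test. Our main result (Theorem~\ref{thm:main}) states that \emph{every} effectively closed subset of a cube is the set of parameters for which some affine family of additively $D$-stable matrices, with integer coefficients, satisfies~\eqref{eq:cert} with~$c=0$. Subtracting~$cI_n$ gives the same statement for any other rate. The set of certifiable parameters can therefore be a Cantor set, or a nonempty set without a computable point. In suitable fixed dimensions this has the following consequences.
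\begin{itemize}
\item Condition~\eqref{eq:cert} with~$c=1$ is undecidable for integer matrices. So is asymptotic stability under all bounded time-varying diagonal dampings.
\item It is undecidable whether the network~$\dot x_i=(Ax)_i-x_i^3+u_i(t)$ entrains to every periodic input.
\item Every family of admissible measures that is definable in an o-minimal structure fails on some integer matrix with~$\alpha(A)<0$.
\end{itemize}
The dimensions are large, and we do not estimate them. We do not prove that the strict inequality~$\alpha(A)<0$ is undecidable. The third statement is what we obtain for it.

The closest earlier results concern switched linear systems. In discrete time, Kozyakin~\cite{kozyakin} showed that stability is not a semialgebraic property, and Blondel and Tsitsiklis~\cite{bt} showed that boundedness of all products of two matrices is undecidable. In continuous time, stability is NP-hard~\cite{go}, and uniform stability was recently proved undecidable by a reduction from discrete time that uses non-Hurwitz modes~\cite{uniform}. Lower bounds on the complexity of Lyapunov functions for switched systems appear in~\cite{aj,mbc}. Stability of polynomial vector fields is also undecidable~\cite{korda,sll}.

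In these undecidability proofs, one is free to design the modes or the nonlinearity. Here only the single matrix~$A$ can be designed. The damping acts on \emph{every} state variable, independently, and with no common upper bound. It can erase any variable that is meant to store information, and nothing obliges it to treat several variables alike. The main work is to make both kinds of interference unprofitable. We borrow the use of the sine function to encode integers from Richardson~\cite{richardson} (see~\cite{opsw} for a related use of matrix exponentials), and the idea of turning a threshold problem into a stability problem by restarting it from~\cite{bt}.

Throughout, $\N=\{0,1,2,\dots\}$, $\one$ is a vector of ones, and inequalities between vectors or matrices are entrywise. A vector norm induces a matrix norm~$\|\cdot\|$ and a matrix measure~$\mu(A):=\lim_{t\to0^+}(\|I_n+tA\|-1)/t$. The subscript~$p$ refers to the~$\ell_p$ norm. We often use the facts that~$\mu$ is sub-additive, that~$\mu(A)\leq\|A\|$, and that~$\mu(A+cI_n)=\mu(A)+c$.

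Section~\ref{sec:pre} collects the tools that we need. Section~\ref{sec:main} contains the main theorem, its proof, and its consequences, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Admissible matrix measures}

A norm on~$\R^n$ is \emph{orthant-monotonic} if it does not increase when the entries of a vector are multiplied by numbers in~$[0,1]$.

\begin{Theorem}[Ofir and Margaliot {\cite[Theorem~1 and Proposition~2]{om}}]\label{thm:om}
For a matrix measure~$\mu$, the following are equivalent: $\mu$ is admissible; $\mu$ is induced by an orthant-monotonic norm; there is a matrix~$A$ with~$\mu(A-D)<0$ for all~$D\in\DD$. For such a measure,~$\mu(A)<0$ implies that~$a_{ii}<0$ for all~$i$.
\end{Theorem}

In particular,~$\mu_1$ is admissible. Applying the last assertion to~$A-cI_n$ gives~$\alpha(A)\geq\max_i a_{ii}$.

\begin{Example}\label{exa:hex}
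The norm on~$\R^2$ given by
\[
|(s,y)|_H:=\max\{|s|,|y|,|s-y|\}
\]
is orthant-monotonic but not absolute. Its unit ball is the hexagon of~\cite[Example~2]{om}. It will serve as a storage function in Lemma~\ref{lem:hex}.
\end{Example}

\subsection{Time-varying damping}

A \emph{damping} is a bounded measurable function~$D:[0,\infty)\to\DD$. The bound may depend on~$D$. Let~$X_D(t)$ be the transition matrix, from time~$0$ to time~$t$, of
\be\label{eq:tv}
\dot x=(A-D(t))x .
\ee
Suppose that a norm~$|\cdot|_*$ induces an admissible measure~$\mu$. Then~$\mu(A-D(t))\leq\mu(A)$, so by Coppel's inequality~\cite{dv} the solutions of~$\dot x=(A-D(t))x+u(t)$ satisfy
\be\label{eq:coppel}
|x(t)|_*\leq e^{\mu(A)t}|x(0)|_*+\int_0^t e^{\mu(A)(t-\tau)}|u(\tau)|_*\,d\tau .
\ee
The next lemma combines Theorem~\ref{thm:om} with a classical converse Lyapunov construction~\cite{mp}.

\begin{Lemma}\label{lem:conv}
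There is an admissible~$\mu$ with~$\mu(A)\leq0$ if and only if the matrices~$X_D(t)$ are bounded uniformly in~$D$ and~$t\geq0$.
\end{Lemma}

\begin{IEEEproof}
Necessity follows from~\eqref{eq:coppel}. For sufficiency, define the norm~$|x|_*:=\sup_{D,t}|X_D(t)x|_1$. Concatenating dampings shows that~$|e^{t(A-D)}x|_*\leq|x|_*$ for all~$t\geq0$ and all constant~$D\in\DD$. The induced measure thus satisfies~$\mu(A-D)\leq0$, and hence~$\mu(A-I_n-D)<0$, for all~$D\in\DD$. It is admissible by Theorem~\ref{thm:om}.
\end{IEEEproof}

Very strong damping resets a variable to zero and holds it there, while the other variables follow their own equations. We call this \emph{clamping} the variable.

\begin{Lemma}\label{lem:clamp}
Let~$P$ be a diagonal matrix with entries in~$\{0,1\}$, and let~$t>0$. Then
\[
\lim_{d\to\infty}\exp\big(t(A-d(I_n-P))\big)=\exp(tPAP)P .
\]
\end{Lemma}

\begin{IEEEproof}
Fix~$x(0)$. By~\eqref{eq:coppel} with~$\mu_1$, the solution of~$\dot x=(A-d(I_n-P))x$ is bounded on~$[0,t]$ uniformly in~$d\geq0$. Hence~$(I_n-P)x(\tau)=O(e^{-d\tau}+1/d)$. This tends to zero at~$\tau=t$ and in~$L^1[0,t]$. The claim now follows from~$P\dot x=PAPx+PA(I_n-P)x$.
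\end{IEEEproof}

\subsection{Effectively closed sets}

A set~$Z\subseteq[0,1]^k$ is \emph{effectively closed} if some algorithm lists a (possibly infinite) family of open Euclidean balls, with rational centers and radii, whose union~$U$ satisfies~$Z=[0,1]^k\setminus U$.

\begin{Example}\label{exa:sets}
The middle-thirds Cantor set is effectively closed, and so is
\[
Z_1:=\{0\}\cup\{1/j:j=1,2,\dots\}.
\]
Let~$J$ be a set of positive integers that is recursively enumerable but not decidable. Remove from~$[0,1]$, for each~$j\in J$, the open interval with center~$1/j$ and radius~$1/(j(j+1))$. The remaining set~$Z_2$ is effectively closed, and~$1/j\in Z_2$ if and only if~$j\notin J$. There is also a nonempty effectively closed set~$Z_3\subseteq[0,1]$ that contains no computable number~\cite{specker}.
\end{Example}

We use the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem~\cite{mat}: for every recursively enumerable set~$S\subseteq\N^i$ there are~$i'\in\N$ and a polynomial~$P$ with integer coefficients such that~$\nu\in S$ if and only if~$P(\nu,\nu')=0$ for some~$\nu'\in\N^{i'}$.

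\section{Main results}\label{sec:main}

\subsection{Universality of admissible matrix measures}

\begin{Theorem}\label{thm:main}
Let~$Z\subseteq[0,1]^k$ be effectively closed. There exist~$n$ and integer~$n\times n$ matrices~$A_0,\dots,A_k$ such that~$A(w):=A_0+\sum_{i=1}^k w_iA_i$ has the following properties for every~$w\in[0,1]^k$.
\begin{enumerate}
\item\label{it:add} $A(w)$ is additively $D$-stable.
\item\label{it:in} If~$w\in Z$ then~$\alpha(A(w))=0$, and~$\mu(A(w))=0$ for some admissible~$\mu$. Furthermore, the system~$\dot x=(A(w)-D(t))x$ is exponentially stable for every damping~$D$, with constants that depend on~$D$ only through an upper bound on its entries.
\item\label{it:out} If~$w\notin Z$ then~$\alpha(A(w))>0$. Furthermore, there is a smooth periodic damping~$D$, with positive diagonal entries, for which~$\dot x=(A(w)-D(t))x$ has a Floquet multiplier outside the unit circle.
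\end{enumerate}
\end{Theorem}

The proof takes up the next three subsections. We first find a function~$\Phi_w$ of~$N$ variables that is positive somewhere exactly when~$w\notin Z$. We then build a linear system whose output is a positive multiple of~$\Phi_w(z)$ if its~$l$th block of variables is clamped at time~$z_l$, and in which departures from such a schedule are penalized. Finally, we place this system in a loop that circulates a conserved mass. Damping a variable that carries mass wastes some of it, and mass can be gained only from a positive output.

\subsection{Encoding the set~$Z$}

\begin{Lemma}\label{lem:enc}
There are integers~$N\geq2$ and~$m$, vectors~$b\in\{0,1\}^m$ and~$c\in\mathbb Q^m$, and, for~$w\in[0,1]^k$, nonnegative~$m\times m$ matrices~$G_1(w),\dots,G_N(w)$ and smooth maps~$\psi_w:\R^N\to\R^m$ with the following properties. The matrices are affine in~$w$ with integer coefficients, their first rows are zero,~$b_1=1$, and
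\be\label{eq:psi}
\psi_w(0)=b,\qquad \frac{\partial\psi_w}{\partial z_l}=G_l(w)\psi_w,\quad l=1,\dots,N.
\ee
The function~$\Phi_w:=c^\top\psi_w$ satisfies~$\Phi_w\leq1$, and:
\begin{enumerate}
\item[(a)] if~$w\notin Z$ then~$\Phi_w(z)>0$ for some~$z\geq0$;
\item[(b)] if~$z\geq0$ and~$\Phi_w(z)>-1$ then~$w\notin Z$, $3<z_1<4$, and~$z_2>6$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
Let~$S$ be the set of pairs~$(j,a)\in\N\times\N^k$, with~$j\geq2$, for which the closed ball with center~$a/j$ and radius~$k/j$ lies in one of the listed balls that define~$Z$. This set is recursively enumerable. Homogenizing the polynomial given by the DPRM theorem, we obtain a homogeneous integer polynomial~$Q$ in~$N$ variables, of some degree~$e\geq1$, such that
\[
(j,a)\in S\iff Q(1,j,a,\nu')=0\text{ for some }\nu'\in\N^{N-k-2}.
\]
Choose an integer polynomial~$L$ such that~$L(z)\geq1+|\nabla Q(z')|_1$ whenever~$|z'-z|_\infty\leq1$. A large multiple of~$(1+|z|_2^2)^e$ will do. Define
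\be\label{eq:Phi}
\Phi_w(z):=1-(z_1-3)^2-Q(z)^2-400L(z)^2\sum_{l=1}^N\sin^2z_l-\frac1{4k}\sum_{i=1}^k(w_iz_2-z_{2+i})^2 .
\ee
Clearly,~$\Phi_w\leq1$.

Suppose that~$w\notin Z$. Take~$j$ large, and~$a\in\N^k$ with~$|jw-a|_\infty\leq1/2$. Then~$(j,a)\in S$, so~$Q$ vanishes at some~$\nu=(1,j,a,\nu')\in\N^N$. By homogeneity~$Q(\pi\nu)=0$, and therefore
\[
\Phi_w(\pi\nu)\geq1-(\pi-3)^2-\pi^2/16>0 .
\]
This proves~(a).

Suppose that~$z\geq0$ and~$\Phi_w(z)>-1$. Then each of the four subtracted terms in~\eqref{eq:Phi} is smaller than~$2$. Let~$\pi\nu_l$, with~$\nu_l\in\N$, be a multiple of~$\pi$ nearest to~$z_l$. Then
\[
|z_l-\pi\nu_l|\leq\frac\pi2|\sin z_l|<\frac{\pi\sqrt2}{40L(z)}<\frac1{8L(z)}\leq\frac18 .
\]
Thus~$\pi^e|Q(\nu)|=|Q(\pi\nu)|<\sqrt2+1/8<\pi$, and the integer~$Q(\nu)$ is zero. Since~$|z_1-3|<\sqrt2$, we have~$\nu_1=1$. Writing~$\nu=(1,j,a,\nu')$, we get~$(j,a)\in S$. In particular~$j\geq2$, and the bounds on~$z_1$ and~$z_2$ follow. The last term in~\eqref{eq:Phi} gives
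\[
\pi|jw-a|_2\leq\sqrt{8k}+\sqrt k/4<\pi k .
\]
Hence~$w$ lies in the ball with center~$a/j$ and radius~$k/j$, so~$w\notin Z$. This proves~(b).

It remains to construct~$\psi_w$. For~$j\in\{0,1,2,3\}$, let~$F_j(t):=\sum_{i\geq0}t^{4i+j}/(4i+j)!$. Then~$F_j'=F_{j-1}$, with indices modulo~$4$, and~$\sin^2t=(1-F_0(2t)+F_2(2t))/2$. Introduce variables~$\zeta\in\R^k$. Let~$\psi(z,\zeta)$ be the vector of all products of a monomial in~$(z,\zeta)$, of degree at most~$\max\{2e,2\deg L\}$, with either~$1$ or one of the functions~$F_j(2z_l)$. List the constant function~$1$ first. Every partial derivative of an entry of~$\psi$ is a combination of entries of~$\psi$ with coefficients in~$\N$. By the chain rule,~$\psi_w(z):=\psi(z,z_2w)$ satisfies~\eqref{eq:psi} with matrices of the required form and with~$b:=\psi(0,0)$. Finally,~\eqref{eq:Phi} is a combination of the entries of~$\psi_w$ with rational coefficients that do not depend on~$w$.
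\end{IEEEproof}

\subsection{A linear system that evaluates~$\Phi_w$}

From now on we write~$G_l$ for~$G_l(w)$. Fix an integer~$g\geq1$ such that~$g\geq\sum_l\|G_l\|_1$ for all~$w\in[0,1]^k$, and let~$C:=g|c|_\infty+8$. Consider the variables~$p,q_1,\dots,q_N\in\R^m$ and~$h,\tilde h,v_1,\dots,v_N\in\R$, with the dynamics
\be\label{eq:core}
\begin{aligned}
\dot p&=\sum_jG_jq_j-gp, &\qquad \dot q_l&=\sum_jG_jq_j-gq_l,\\
\dot h&=N\one^\top p, &\qquad \dot{\tilde h}&=\sum_l\one^\top q_l,\qquad \dot v_l=\one^\top(p-2q_l).
\end{aligned}
\ee
Collect these variables in a vector~$\xi$, and write~\eqref{eq:core} as~$\dot\xi=M\xi$. The matrix~$M$ is affine in~$w$. Let~$\xi_0$ be the state with~$p=q_1=\dots=q_N=b$ and all the other variables equal to zero. Define the \emph{output} and the \emph{mass} by
\[
\kappa^\top\xi:=c^\top p-C\Big(h-\tilde h-\sum_lv_l\Big),\qquad \sigma^\top\xi:=\one^\top p+h .
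\]
Each~$q_l$ is a copy of~$p$, and clamping it switches off the term~$G_lq_l$. The expression in parentheses will measure how far the copies are from being switched off cleanly.

Call a pair~$(w,D)$ \emph{benign} if~$w\in Z$ or the damping~$D$ is constant. This property is preserved when~$D$ is shifted in time or restricted to some of the variables.

\begin{Lemma}\label{lem:core}
Let~$\dot\xi=(M-D(t))\xi$ and~$\xi(0)=\xi_0$. Let
\[
\lambda(T):=\int_0^T\sigma^\top D(t)\xi(t)\,dt
\]
be the mass removed by the damping. Then~$\lambda$ is nondecreasing. If~$(w,D)$ is benign then
\be\label{eq:key}
\kappa^\top\xi(T)\leq-e^{-gT}+CN\lambda(T)\quad\text{for all }T\geq0 .
\ee
\end{Lemma}

\begin{IEEEproof}
The variables~$p,q_l,h,\tilde h$ satisfy a closed system with nonnegative off-diagonal coefficients, so they remain nonnegative. Hence~$\lambda=\lambda_p+\lambda_h$, where the masses~$\lambda_p$ and~$\lambda_h$ removed from~$p$ and from~$h$ are both nondecreasing.

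\emph{Step 1: an undamped reference.} Define~$\bar p$ by~$\dot{\bar p}=\sum_jG_jq_j-g\bar p$ and~$\bar p(0)=b$. This is the equation of~$p$ and of every~$q_l$, with the same input but without damping. Thus
\[
0\leq p\leq\bar p,\qquad 0\leq q_l\leq\bar p .
\]
The function~$\Delta:=\one^\top(\bar p-p)\geq0$ satisfies~$\dot\Delta=-g\Delta+\dot\lambda_p$. Since~$g\geq1$,
\be\label{eq:Delta}
\Delta(T)+\int_0^T\Delta\,dt\leq\lambda_p(T).
\ee

\emph{Step 2: switching times.} Fix~$T$. If~$d_l(t)$ is the damping coefficient of~$v_l$ then
\[
v_l(T)\leq\int_0^T\exp\Big(-\int_t^Td_l(\tau)\,d\tau\Big)\one^\top(\bar p-2q_l)\,dt .
\]
The exponential weight is positive, nondecreasing in~$t$, and equal to one at~$t=T$. By the second mean value theorem for integrals, there is~$z_l\in[0,T]$ such that
\[
v_l(T)\leq\int_{z_l}^T\one^\top(\bar p-2q_l)\,dt .
\]
Let~$\chi_l$ be the indicator function of~$[0,z_l)$, and let
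\[
E:=\sum_l\int_0^T|q_l-\chi_l\bar p|_1\,dt=\sum_l\Big(\int_0^{z_l}\one^\top(\bar p-q_l)\,dt+\int_{z_l}^T\one^\top q_l\,dt\Big).
\]
We also have~$h(T)=N\int_0^T(\one^\top\bar p-\Delta)\,dt-\lambda_h(T)$ and~$\tilde h(T)\leq\sum_l\int_0^T\one^\top q_l\,dt$. Combining these relations gives
\[
h(T)-\tilde h(T)-\sum_lv_l(T)\geq E-N\int_0^T\Delta\,dt-\lambda_h(T).
\]
Since~$c^\top p\leq c^\top\bar p+C\Delta$, it follows from~\eqref{eq:Delta} that
\be\label{eq:step2}
\kappa^\top\xi(T)\leq c^\top\bar p(T)-CE+CN\lambda(T).
\ee

\emph{Step 3: comparison with clean switching.} Let
\be\label{eq:phat}
\hat p(t):=e^{-gt}\psi_w(\min\{z_1,t\},\dots,\min\{z_N,t\}),\qquad W(t):=\sum_l\chi_l(t)G_l-gI_m .
\ee
By~\eqref{eq:psi},~$\hat p(0)=b$ and~$\dot{\hat p}=W\hat p$. On the other hand,
\[
\dot{\bar p}=W\bar p+\sum_lG_l(q_l-\chi_l\bar p).
\]
As~$\mu_1(W(t))\leq0$ and~$\|G_l\|_1\leq g$, Coppel's inequality gives~$|\bar p(T)-\hat p(T)|_1\leq gE$. Substituting this in~\eqref{eq:step2} and using the definition of~$C$ yields
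\be\label{eq:step3}
\kappa^\top\xi(T)\leq e^{-gT}\Phi_w(z)-8E+CN\lambda(T).
\ee
This proves~\eqref{eq:key} when~$\Phi_w(z)\leq-1$.

\emph{Step 4: constant damping.} Suppose that~$\Phi_w(z)>-1$. By Lemma~\ref{lem:enc}, $w\notin Z$, $3<z_1<4$, and~$T\geq z_2>6$. Since the pair is benign,~$D$ is constant. The first rows of the~$G_j$ vanish, so the first entries of~$\bar p$ and~$q_1$ are~$e^{-gt}$ and~$e^{-(g+d)t}$ for a constant~$d\geq0$. With~$\theta:=e^{-2d}\in(0,1]$,
\[
e^{gT}E\geq\int_2^3(1-e^{-dt})\,dt+\int_4^6e^{-dt}\,dt\geq1-\theta+2\theta^3\geq\frac14 .
\]
Since~$\Phi_w\leq1$, inequality~\eqref{eq:step3} again gives~\eqref{eq:key}.
\end{IEEEproof}

\subsection{Closing the loop}

Fix an integer~$\gamma$ such that~$\gamma\geq\|M\|_1+CN+1$ for all~$w\in[0,1]^k$, and let
\[
\varepsilon:=\frac1{8\gamma|\xi_0|_1},\qquad \beta_0:=1-\varepsilon\sigma^\top\xi_0\in[1/2,1].
\]
Add four scalar variables~$s,y,\beta,f$, and let~$A(w)$ be the matrix of the linear system
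\begin{align}
\dot s&=-y+r,\qquad \dot y=s-2y,\label{eq:source}\\
\dot\beta&=-\beta+\beta_0y,\qquad \dot\xi=(M-\gamma I)\xi+\varepsilon\xi_0y,\qquad \dot f=-\gamma f+\kappa^\top\xi,\label{eq:machine}
\end{align}
where
\be\label{eq:r}
r:=\beta+f-\sigma^\top(M-\gamma I)\xi .
\ee
This matrix is affine in~$w$ with rational coefficients. Multiplying it by a common denominator only rescales time, so it is enough to prove the three assertions of Theorem~\ref{thm:main} for it.

The variable~$s$ is a reservoir, with outflow~$y$ and return flow~$r$. The return flow is chosen so that, as long as~$s,\beta,p,h$ are not damped,
\be\label{eq:mass}
\frac d{dt}\big(s+\beta+\sigma^\top\xi\big)=f .
\ee

Let~$\eta:=(\beta,\xi,f)$, and view~\eqref{eq:machine} as a system with input~$y$ and output~$r$. Since~$|\kappa|_\infty=C$, the matrix of this system, and that of its~$(\xi,f)$ part, satisfy~$\mu_1\leq-1$. Its input vector~$(\beta_0,\varepsilon\xi_0,0)$ has~$\ell_1$ norm at most~$2$, and~$|r|\leq2\gamma|\eta|_1$. The next lemma bounds its impulse response.

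\begin{Lemma}\label{lem:gain}
Let~$(w,D)$ be benign, and let~$\bar d$ bound the entries of~$D$. Consider~\eqref{eq:machine} with the damping~$D$, with~$y\equiv0$, and with~$\eta(0)=(\beta_0,\varepsilon\xi_0,0)$. Then
\[
\int_0^\infty|r|\,dt\leq1-\delta,\qquad\text{where }\delta:=\frac{\varepsilon}{(\gamma+\bar d)(\gamma+g)} .
\]
\end{Lemma}

\begin{IEEEproof}
Let~$r_1:=r-\beta$. Applying~\eqref{eq:coppel} to~$(\xi,f)$ gives
\[
|r_1(t)|\leq2\gamma\varepsilon|\xi_0|_1e^{-t}=e^{-t}/4\leq\beta_0e^{-t}/2 .
\]
Also,~$0\leq\beta(t)\leq\beta_0e^{-t}$. Hence both~$r$ and~$-r$ are at most~$\beta_0e^{-t}+r_1$, so
\be\label{eq:absr}
\int_0^\infty|r|\,dt\leq\beta_0+\int_0^\infty r_1\,dt .
\ee

We have~$\xi(t)=\varepsilon e^{-\gamma t}\xi^\circ(t)$, where~$\xi^\circ$ is the solution in Lemma~\ref{lem:core}. With~$\lambda$ as in that lemma, let
\[
\Lambda:=\int_0^\infty e^{-\gamma t}\dot\lambda(t)\,dt=\gamma\int_0^\infty e^{-\gamma t}\lambda(t)\,dt\geq0 .
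\]
Integrating~$\sigma^\top\dot\xi=\sigma^\top(M-\gamma I)\xi-\varepsilon e^{-\gamma t}\dot\lambda$ shows that~$\Lambda$ is finite and that
\be\label{eq:loss}
-\int_0^\infty\sigma^\top(M-\gamma I)\xi\,dt=\varepsilon\sigma^\top\xi_0-\varepsilon\Lambda .
\ee
Let~$d_f$ be the damping coefficient of~$f$. By Fubini's theorem,~$\int_0^\infty f\,dt=\int_0^\infty\omega(T)\kappa^\top\xi(T)\,dT$, where
\[
\omega(T):=\int_T^\infty\exp\Big(-\int_T^t(\gamma+d_f(\tau))\,d\tau\Big)dt\in\Big[\frac1{\gamma+\bar d},\frac1\gamma\Big].
\]
Now~\eqref{eq:key} and~$CN\leq\gamma^2$ give
\be\label{eq:profit}
\int_0^\infty f\,dt\leq-\delta+\frac{\varepsilon CN}{\gamma^2}\Lambda\leq-\delta+\varepsilon\Lambda .
\ee
Adding~\eqref{eq:loss} and~\eqref{eq:profit} yields~$\int_0^\infty r_1\,dt\leq1-\beta_0-\delta$, and the lemma follows from~\eqref{eq:absr}.
\end{IEEEproof}

The reservoir has gain at most one under any damping. The hexagonal norm of Example~\ref{exa:hex} proves this.

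\begin{Lemma}\label{lem:hex}
For any damping and any continuous input~$r$, the solutions of~\eqref{eq:source} satisfy
\[
|(s,y)(T)|_H+\int_0^T|y|\,dt\leq|(s,y)(0)|_H+\int_0^T|r|\,dt .
\]
\end{Lemma}

\begin{IEEEproof}
The one-sided directional derivative of a norm is sub-additive in the direction. The damping contributes at most zero to the derivative of~$|(s,y)|_H$, by orthant-monotonicity, and the input contributes at most~$|r|$. It remains to show that the derivative in the direction~$(-y,s-2y)$ is at most~$-|y|$. It suffices to check the linear functions that attain the maximum defining the norm, and by symmetry there are three cases.
\begin{itemize}
\item If the norm equals~$s$ then~$0\leq y\leq s$, and the derivative of~$s$ is~$-y=-|y|$.
\item If it equals~$y$ then~$0\leq s\leq y$, and the derivative of~$y$ is~$s-2y\leq-|y|$.
\item If it equals~$s-y$ then~$y\leq0\leq s$, and the derivative of~$s-y$ is~$y-s\leq-|y|$.
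\end{itemize}
Integrating over~$[0,T]$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Assertions~\ref{it:add}) and~\ref{it:in}).} Let~$(w,D)$ be benign, let~$\bar d$ bound the entries of~$D$, and let~$x=(s,y,\eta)$ solve~$\dot x=(A(w)-D(t))x$. By variation of constants,~$r$ is the sum of the free response to~$\eta(0)$ and a superposition, with weights~$y(\tau)$, of the impulse responses for the shifted dampings~$D(\tau+\cdot)$. Lemma~\ref{lem:gain} therefore gives
\[
\int_0^T|r|\,dt\leq2\gamma|\eta(0)|_1+(1-\delta)\int_0^T|y|\,dt .
\]
By Lemma~\ref{lem:hex},
\be\label{eq:storage}
|(s,y)(T)|_H+\delta\int_0^T|y|\,dt\leq2\gamma|x(0)|_1 .
\ee
Also, by~\eqref{eq:coppel},
\be\label{eq:eta}
|\eta(T)|_1\leq e^{-T}|\eta(0)|_1+2\int_0^Te^{-(T-t)}|y(t)|\,dt .
\ee
These two inequalities imply that
\be\label{eq:bound}
|x(T)|_1\leq9\gamma|x(0)|_1\quad\text{for all }T\geq0 .
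\ee
If~$w\in Z$ then this holds for every damping, so Lemma~\ref{lem:conv} provides an admissible~$\mu$ with~$\mu(A(w))\leq0$. The diagonal entry of~$A(w)$ that corresponds to~$s$ is zero. Hence~$\mu(A(w))=\alpha(A(w))=0$.

We next prove exponential stability for every benign pair. Below,~$K$ denotes constants that depend on~$D$ only through~$\bar d$. By~\eqref{eq:storage} and~\eqref{eq:eta}, $\int_0^\infty(|y|+|\eta|_1)\,dt\leq K|x(0)|_1$. If~$d_y$ is the damping coefficient of~$y$ then~$s=\dot y+(2+d_y)y$. Multiplying by~$s$ and integrating by parts gives
\[
\int_0^Ts^2\,dt=[sy]_0^T+\int_0^T\big((2+d_y)s-\dot s\big)y\,dt\leq K|x(0)|_1^2 ,
\]
because~$|s|$ and~$|\dot s|$ are at most~$K|x(0)|_1$ by~\eqref{eq:bound}. Thus~$\int_0^\infty|x|_1^2\,dt\leq K|x(0)|_1^2$. Applying~\eqref{eq:bound} from each initial time~$t\in[0,T]$, we obtain
\[
T|x(T)|_1^2\leq81\gamma^2\int_0^T|x(t)|_1^2\,dt\leq K|x(0)|_1^2 .
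\]
The same estimate holds for the shifted dampings, so~$|x|_1$ shrinks by a factor of at least two on every interval of length~$4K$. This proves~\ref{it:in}). Taking~$D$ constant and~$w$ arbitrary proves~\ref{it:add}).

\emph{Assertion~\ref{it:out}).} Let~$w\notin Z$. Pick~$z\geq0$ with~$\Phi_w(z)>0$, and~$T>\max_lz_l$. Start from the state~$x^0$ in which~$s=1$ and all the other variables are zero, and apply the following schedule. Variables that are not clamped are not damped at all.

First, clamp~$f$ for a short time~$\tau$. Since~$y(t)=t+O(t^2)$, this stage ends with
\[
\xi=\tfrac12\varepsilon\tau^2\big(\xi_0+O(\tau)\big).
\]

Second, clamp~$y$ and~$f$ for~$T$ units of time. Measuring time~$t$ from the beginning of this stage, clamp also~$v_l$ while~$t<z_l$ and~$q_l$ while~$t\geq z_l$. This stage acts on~$\xi$ by a linear map that does not depend on~$\tau$. To find the image of~$\xi_0$, remove the common factor~$e^{-\gamma t}$. Then~$q_l=\chi_lp$, so~$p$ is the function~$\hat p$ in~\eqref{eq:phat}, and at time~$T$
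\[
h-\tilde h-\sum_lv_l=\sum_l\Big(\int_0^T-\int_0^{z_l}-\int_{z_l}^T\Big)\one^\top\hat p\,dt=0 .
\]
The image of~$\xi_0$ thus has output~$e^{-(\gamma+g)T}\Phi_w(z)>0$. Fix~$\tau$ so small that~$\kappa^\top\xi>0$ at the end of the second stage.

Third, release~$f$ for a short time, keeping the other clamps. It starts from zero with a positive derivative, so its integral over this stage is positive.

Fourth, clamp~$y$ and~$f$ for a long time. The variables~$s,\beta,p,h$ have never been damped. By~\eqref{eq:mass}, the quantity~$s+\beta+\sigma^\top\xi$ is now a constant larger than one. As~$\beta$ and~$\xi$ tend to zero, we can end this stage with~$s>1$.

Fifth, clamp all the variables except~$s$ for one unit of time. This leaves~$s$ unchanged.

The whole schedule maps~$x^0$ to~$\rho x^0$ with~$\rho>1$. By Lemma~\ref{lem:clamp} and the continuity of the spectral radius, replacing every clamp by a sufficiently large finite damping gives a transition matrix with spectral radius larger than one. Transition matrices depend continuously on the damping in the~$L^1$ norm. We may therefore take the damping to be smooth, positive, and periodic, with period equal to the length~$T_*$ of the schedule. Let~$\rho_*>1$ be the spectral radius of its monodromy matrix. By~\eqref{eq:coppel}, $\rho_*\leq e^{\mu(A(w))T_*}$ for every admissible~$\mu$. Hence~$\alpha(A(w))\geq(\ln\rho_*)/T_*>0$.
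\end{IEEEproof}

\begin{Remark}
If~$w\notin Z$ and~$0<\epsilon<\alpha(A(w))$ then all the eigenvalues of~$A(w)-\epsilon I_n-D$ have real part below~$-\epsilon$, for every~$D\in\DD$. Yet~$\mu(A(w)-\epsilon I_n)>0$ for every admissible~$\mu$. The gap between additive $D$-stability and admissible measures is thus not only a boundary effect.
\end{Remark}

The next result shows that the class of sets in Theorem~\ref{thm:main} cannot be enlarged.

\begin{Proposition}
The sets~$\{w\in[0,1]^k:\alpha(A(w))\leq0\}$, where~$A(w)$ ranges over affine families of any dimension with integer coefficients, are exactly the effectively closed subsets of~$[0,1]^k$.
\end{Proposition}

\begin{IEEEproof}
One inclusion is Theorem~\ref{thm:main}. For the other, consider the finite products~$\Pi$ of matrices~$e^{t(A-D)}$, with~$t>0$ and~$D\in\DD$ rational. We claim that~$\alpha(A)>0$ if and only if~$|\tr\Pi|>n$ for some~$\Pi$.

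If~$|\tr\Pi|>n$ then~$\Pi$ has spectral radius larger than one, and~\eqref{eq:coppel} gives~$\alpha(A)>0$. Suppose instead that~$|\tr\Pi|\leq n$ for all~$\Pi$. Applying this to powers shows that every~$\Pi$ has spectral radius at most one. The products of total duration one form a bounded set by~\eqref{eq:coppel}. For a bounded set of matrices, the maximal exponential growth rate of the norms of products equals that of their spectral radii~\cite{bw}. Since rational step functions are dense in~$L^1$, it follows that~$e^{-\epsilon t}X_D(t)$ is bounded uniformly in~$D$ and~$t$, for each~$\epsilon>0$. Lemma~\ref{lem:conv} gives~$\alpha(A)\leq\epsilon$, and the claim follows.

The products can be listed. For each of them,~$w\mapsto\tr\Pi$ can be evaluated to any precision and has a computable Lipschitz bound on each rational ball. We can therefore list rational balls whose union is~$\{w:\alpha(A(w))>0\}$.
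\end{IEEEproof}

\subsection{Limits on testing for admissible measures}

\begin{Corollary}\label{cor:undec}
There are~$n$ and integer~$n\times n$ matrices~$A_0,A_1$ such that~$A=jA_0+A_1$ is additively $D$-stable for every positive integer~$j$, and no algorithm decides, given~$j$, either of the following:
\begin{enumerate}
\item whether~$\mu(A-I_n)\leq-1$ for some admissible~$\mu$;
\item whether all the solutions of~\eqref{eq:tv} tend to zero for every damping.
\end{enumerate}
\end{Corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the set~$Z_2$ of Example~\ref{exa:sets}. Since~$A=jA(1/j)$, each of the two properties holds if and only if~$j\notin J$.
\end{IEEEproof}

\begin{Remark}
Applying Theorem~\ref{thm:main} to~$Z_3$ gives a design problem with one parameter and no computable solution. The function~$w\mapsto\alpha(A_0+wA_1)$ attains its minimum over~$[0,1]$, but only at noncomputable points.
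\end{Remark}

We now turn to the strict inequality~$\mu(A)<0$. In practice one searches for a certificate in a family of norms~$|\cdot|_\theta$ with finitely many real parameters~$\theta$. Call the family \emph{tame} if the map~$(\theta,x)\mapsto|x|_\theta$ is definable in an o-minimal expansion of the real field~\cite{vdd}. We need only two properties of such structures: definability is preserved by first-order formulas, and every definable subset of~$\R$ is a finite union of points and intervals. The real field with exponentiation is o-minimal~\cite{wilkie}. Hence the norms~$|Tx|_p$, with~$T$ nonsingular and~$p\in[1,\infty]$ both free, form a tame family. So do the polyhedral norms with a bounded number of facets, which include all the scalings of the maximum subset-sum norm.

\begin{Corollary}\label{cor:tame}
There is a dimension~$n$ with the following property. For every tame family of norms on~$\R^n$ there is an integer matrix~$A$ such that~$\mu(A)<0$ for some admissible~$\mu$, but~$\mu_\theta(A)\geq0$ for every admissible measure~$\mu_\theta$ induced by a member of the family.
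\end{Corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the set~$Z_1$. Let~$\mathcal C$ be the set of matrices~$A$ such that~$\mu_\theta(A)<0$ for some admissible~$\mu_\theta$ from the family. This set is definable, and so is
\[
Z':=\{w\in[0,1]:A(w)-\epsilon I_n\in\mathcal C\text{ for all }\epsilon>0\}\subseteq Z_1 .
\]
Since~$Z_1$ is infinite and contains no interval, there is a point~$w\in Z_1\setminus Z'$, and this point is rational. Then~$A(w)-\epsilon I_n\notin\mathcal C$ for some~$\epsilon>0$, and hence also for all smaller~$\epsilon>0$. Take~$\epsilon$ rational. As~$\alpha(A(w)-\epsilon I_n)=-\epsilon<0$, clearing denominators gives the required matrix.
\end{IEEEproof}

\subsection{Contraction and entrainment in cubic networks}

Let~$x^3$ denote the vector with entries~$x_i^3$. A vector field is \emph{contractive at rate one} in a norm if the induced measure of its Jacobian is at most~$-1$ everywhere. We say that
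\be\label{eq:cubic}
\dot x=Ax-x^3+u(t)
\ee
\emph{entrains} if, for every continuous periodic input~$u$, it has a globally asymptotically stable periodic solution with the period of~$u$.

\begin{Corollary}
Let~$A$ be a positive multiple of the matrix~$A(w)$ in Theorem~\ref{thm:main}. The following conditions are equivalent.
\begin{enumerate}
\item $w\in Z$;
\item the vector field~$(A-I_n)x-x^3$ is contractive at rate one in some norm on~$\R^n$;
\item the system~\eqref{eq:cubic} entrains.
\end{enumerate}
Hence the last two properties are undecidable for integer matrices of the dimension in Corollary~\ref{cor:undec}.
\end{Corollary}

\begin{IEEEproof}
1)$\iff$2): The Jacobians of the vector field are exactly the matrices~$A-I_n-D$ with~$D\in\DD$. By Theorem~\ref{thm:om}, condition~2) holds if and only if~$\mu(A)\leq0$ for some admissible~$\mu$, that is, if and only if~$w\in Z$.

1)$\implies$3): The cubic term makes every sufficiently large Euclidean ball around the origin forward invariant. Thus all solutions are bounded, and Brouwer's theorem gives a solution with the period of~$u$. The difference of two solutions~$x,\tilde x$ satisfies~\eqref{eq:tv} with the bounded coefficients~$d_i=x_i^2+x_i\tilde x_i+\tilde x_i^2\geq0$. By Theorem~\ref{thm:main} and~\eqref{eq:coppel}, this difference is nonincreasing in a fixed norm and tends to zero.

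3)$\implies$1): Suppose that~$w\notin Z$. Let~$d_i(t)>0$ be the entries of a smooth periodic damping that destabilizes~$A$. Set~$x_i^*:=\sqrt{d_i/3}$ and~$u:=\dot x^*-Ax^*+(x^*)^3$. Then~$x^*$ is a periodic solution of~\eqref{eq:cubic} whose linearization has a Floquet multiplier outside the unit circle, so it is unstable. A globally attracting periodic solution would have to coincide with~$x^*$. Hence the system does not entrain.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Admissible matrix measures have a simple geometric description, but the set of matrices that they certify at a prescribed rate has none. Its affine sections include all effectively closed sets, even among additively $D$-stable matrices. Additive $D$-stability is decidable, whereas this sufficient condition for it is not. For the strict inequality, every tame family of norms misses some certifiable matrices in a suitable fixed dimension.

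Three questions remain. First, is~$\alpha(A)<0$ decidable? Our construction does not answer this, because its reservoir can hold mass forever and so~$\alpha(A(w))\geq0$ for all~$w$. Second, does Theorem~\ref{thm:main} have an analogue for absolute norms? The storage function in Lemma~\ref{lem:hex} is not absolute, so a different mechanism would be needed. Third, what is the smallest dimension in which Corollary~\ref{cor:tame} holds? In particular, it would be useful to have an explicit description of the~$3\times3$ matrices with a negative admissible measure.

\end{document}
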